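\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\LR}{\text{LR}}
\newcommand{\LHS}{\text{LHS}}

\begin{document}

\title{Quantum limit on the evidence against local realism in bipartite tests with independent settings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The evidence against local realism in a Bell test can grow at a rate
given by the test's statistical strength, and no faster
[Y. Zhang, S. Glancy, and E. Knill, Phys. Rev. A \textbf{84}, 062118
(2011)]. We ask how large quantum mechanics allows this strength to be
when two parties measure a finite-dimensional system and choose their
settings independently. We prove that it is at most half the Holevo
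information between one party's outcome and the other party's system.
Hence a trial with $K$ outcomes on one side has strength at most
$\frac12\log_2K$, and each bit of strength consumes on average at least
two ebits of entanglement of formation. Up to a logarithmic term, these
limits bound the expected log-$p$-value of every analysis that is valid
against local models with memory, even if measurements are adapted and
entanglement is reused. The first limit is asymptotically attained: if
the dimension and the other party's outcomes are unrestricted, there are
tests of strength $\frac12\log_2K-\frac12\log_2\log_2K-O(1)$. The second
limit is asymptotically attained if one party's measurements are
trusted. Without such trust we reach $1/6$ bit per ebit, and the optimal
constant between $1/6$ and $1/2$ remains open.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:introduction}

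Measurements on entangled systems can contradict local realism
(LR)~\cite{Bell}, but a finite experiment can only give statistical
evidence of the contradiction. In a trial of a bipartite test, Alice and
Bob each draw a random setting and record an outcome. For $n$
independent and identical trials, the smallest $p$-value that can be
justified behaves as $2^{-nS}$. The exponent $S$ is the statistical
strength of van Dam, Gill, and Gr\"unwald~\cite{VanDam}. Zhang, Glancy,
and Knill~\cite{Zhang} showed that their prediction-based-ratio (PBR)
protocol attains this confidence-gain rate, and that it remains valid
against LR models with memory~\cite{Barrett}. Their result settles how
fast evidence can be extracted from a given experiment. What remains is
to find how fast the best experiment can supply it.

The familiar tests supply it slowly. The Clauser-Horne-Shimony-Holt
(CHSH) test~\cite{Clauser} uses one ebit per trial and has $S=0.046$
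bits~\cite{VanDam}. The magic-square game~\cite{Mermin,Peres,Brassard}
yields $\frac12\log_2(9/8)\approx0.085$ bits per ebit. Numerical
optimization has improved on the CHSH strength per trial in small
dimensions~\cite{Acin}, but it cannot cover arbitrary joint measurements
on many copies of a state. Large Bell violations are
known~\cite{Junge,Buhrman}, but a large ratio of quantum to LR values
does not by itself imply a large strength. A single trial can give an
arbitrarily small $p$-value, and Ara\'ujo, Hirsch, and
Quintino~\cite{Araujo} asked how large a quantum system this requires.

Two upper bounds are elementary. If one party has $K$ outcomes, then
$S\leq\log_2K$, and no-signaling distributions come arbitrarily close to
this value. Also, $S$ is at most the relative entropy of
entanglement~\cite{Vedral}, which allows one bit per ebit. Entanglement
tests with trusted devices and a shared random basis attain the latter
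rate~\cite{Li}. Neither bound uses the requirement, emphasized in
Refs.~\cite{VanDam,Zhang}, that the parties choose their settings
independently of each other.

Here we show that this requirement halves both bounds for all
finite-dimensional bipartite quantum experiments. The reason is a
competition between two LR models. If the outcomes are weakly
correlated, a model with independent outcomes fits them well. If they
are strongly correlated, then Bob's measurement with a random setting
captures most of what his system knows about Alice's outcome. A source
could then perform that measurement in advance and distribute the result
as a hidden variable. We prove that the divergences of the two models
add up to at most a Holevo information.

We then show that the factor $1/2$ is exact. We construct tests in which
Alice has $K$ outcomes and $S=(\frac12-o(1))\log_2K$, with no
restriction on Bob's outcomes or on the dimension. This determines the
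largest confidence-gain rate of such tests to leading order. A second
family of tests is economical with entanglement. It approaches $1/2$ bit
per ebit when Bob's measurements are trusted, and at least $1/6$ bit per
ebit against all LR models. The latter is about twice the magic-square
rate, which is the best earlier rate with independent settings that we
know of.

Our proofs use several earlier ideas. The upper bound rests on the
recoverability inequality of Sutter, Berta, and
Tomamichel~\cite{Sutter}, with the recovery map of Ref.~\cite{JRSWW}.
Recovery after a measurement was studied in Ref.~\cite{Seshadreesan}.
Outcomes of randomly chosen measurements serve as hidden variables in
the work of Brand\~ao and Harrow on games with independent
questions~\cite{Brandao}. Our first family of tests needs operator
solutions of classically inconsistent linear equations modulo a prime.
For odd primes, such solutions were obtained without a dimension bound
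in Ref.~\cite{Slofstra} and recently in finite dimension; see
Refs.~\cite{Dobben,Frembs} and references therein. We need a particular
system with arbitrary right-hand sides, which we construct directly. The
second family extends the magic square to larger fields and is related
to the finite-field CHSH game, which Bavarian and Shor analyzed by
counting incidences~\cite{Bavarian}.

In Sec.~\ref{sect:results} we state the limits, compare them with what
our tests achieve, and draw consequences for experiments. The proofs are
in Sec.~\ref{sect:theory}. The Appendix contains the operator
construction and an extension to nearly independent settings.

\section{Comparison of Limits and Tests}
\label{sect:results}

A configuration consists of a finite-dimensional bipartite state $\rho$,
positive operator-valued measures (POVMs) $\{A^x_a\}$ and $\{B^y_b\}$,
and probabilities $\mu_x$ and $\nu_y$ for the independent settings $x$
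and $y$. The sets of settings and outcomes are finite. A trial has the
distribution
\begin{equation}
q(x,y,a,b)=\mu_x\nu_y\tr[\rho\,(A^x_a\otimes B^y_b)].
\end{equation}
The state may consist of many copies of a smaller state, measured
jointly. An LR model has a distribution of the form
\begin{equation}
p(x,y,a,b)=\mu_x\nu_y\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|y,\lambda).
\end{equation}
It is a local-hidden-state (LHS) model~\cite{Wiseman} if
$p(b|y,\lambda)=\tr(\tau_\lambda B^y_b)$ for some states $\tau_\lambda$.
These are the models left to reject when Bob's measurements are trusted.
The two strengths are
\begin{equation}
S=\min_{p\in\LR}D(q\|p),\qquad S_{\LHS}=\min_{p\in\LHS}D(q\|p),
\end{equation}
so that $S\leq S_{\LHS}$. We write $D$ for classical and quantum
relative entropy, $H$ for Shannon and von Neumann entropy, and $\log$
for $\log_2$.

A game declares some combinations $(x,y,a,b)$ to be winning. Let
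$\omega_{\LR}$ and $\omega_{\LHS}$ be the largest winning probabilities
in the two classes of models. If $q$ wins with certainty, the
data-processing inequality gives
\begin{equation}
S\geq-\log\omega_{\LR},\qquad S_{\LHS}\geq-\log\omega_{\LHS}.
\label{eq:game}
\end{equation}
In this case $n$ wins in $n$ trials give the $p$-value $\omega_{\LR}^n$.
This is the PBR $p$-value for the ratio that equals $1/\omega_{\LR}$ on
winning combinations and $0$ elsewhere.

\subsection{Single Trials}

Let $\sigma$ be Bob's reduced state, and let $\sigma_{xa}$ be his state
given Alice's setting and outcome. The Holevo information of her outcome
is
\begin{align}
\chi&=\sum_{x,a}\mu_x\,q(a|x)\,D(\sigma_{xa}\|\sigma)\notag\\
&=H(\sigma)-\sum_{x,a}\mu_x\,q(a|x)\,H(\sigma_{xa}).
\label{eq:chi}
\end{align}
Let $I$ be the mutual information of $a$ and $b$ given $x$ and $y$. The
entanglement of formation $E_F(\rho)$ is the least average entanglement
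entropy of a decomposition of $\rho$ into pure states~\cite{BDSW}.

\begin{theorem}
\label{thm:single}
Every finite-dimensional bipartite configuration with independent
settings satisfies
\begin{equation}
S\leq S_{\LHS}\leq\min(I,\chi-I)\leq\tfrac12\chi.
\label{eq:half}
\end{equation}
If Alice has at most $K$ outcomes per setting, then
\begin{equation}
S_{\LHS}\leq\tfrac12H(a|x)\leq\tfrac12\log K.
\label{eq:outcomes}
\end{equation}
If the measurements are made by local instruments that leave the state
$\rho'$, conditional on $(x,y,a,b)$, then
\begin{equation}
S_{\LHS}\leq\tfrac12\left[E_F(\rho)-\langle E_F(\rho')\rangle\right].
\label{eq:consumption}
\end{equation}
\end{theorem}

Since $S$ is symmetric in the parties, $S\leq\frac12\log K$ holds as
soon as either of them has at most $K$ outcomes. Equation
\eqref{eq:consumption} says that a trial must destroy entanglement in
proportion to its strength, however gently the measurements are made.

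\subsection{Sequences of Trials}

An experimenter may tune the configuration in response to earlier data,
keep quantum systems from one trial to the next, and process them
between trials. Let $W_k$ be the classical record available before trial
$k$, which we assume takes finitely many values. Given $W_k$, the trial
is described by a configuration as above, with freshly drawn independent
settings.

An LR model with memory assigns to trial $k$ an LR distribution that may
depend on $W_k$. It places no constraint on data recorded between
trials. A function $\hat p\in[0,1]$ of the complete record is a valid
$p$-value if $\text{Prob}(\hat p\leq\alpha)\leq\alpha$ for all
$\alpha\in[0,1]$ under every such model.

\begin{theorem}
\label{thm:sequence}
For an experiment of this kind with $n$ trials, every valid $p$-value
has expected log-$p$-value
\begin{equation}
\langle-\log\hat p\rangle\leq\Gamma+2\log(\Gamma+2)+1.
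\label{eq:sequence}
\end{equation}
Here one can take $\Gamma=\frac n2\log K$ if one party has at most $K$
outcomes in each trial. One can take $\Gamma=\frac12E_F(\rho_0)$,
whatever the value of $n$, if the parties start with the state $\rho_0$
and use only local operations and classical communication between
trials. The same holds with LHS models in place of LR models.
\end{theorem}

\subsection{Tests with Few Outcomes}

The next result shows that the constant $1/2$ in Eqs.~\eqref{eq:half}
and~\eqref{eq:outcomes} cannot be lowered, even for $S$.

\begin{theorem}
\label{thm:outcomes}
For every $K\geq8$ there is a game with independent uniform settings and
at most $K$ outcomes for Alice that is won with certainty on a
finite-dimensional maximally entangled state and has
\begin{equation}
\omega_{\LR}\leq8\sqrt{\lceil\log K\rceil/K}.
\label{eq:omega_outcomes}
\end{equation}
\end{theorem}

Let $S_{\max}(K)$ be the supremum of $S$ over all configurations in
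which Alice has at most $K$ outcomes, with the dimension, the numbers of
settings, and Bob's outcomes unrestricted. For $K\geq8$,
Theorems~\ref{thm:single} and~\ref{thm:outcomes} give
\begin{equation}
0\leq\tfrac12\log K-S_{\max}(K)\leq\tfrac12\log\lceil\log K\rceil+3.
\label{eq:main}
\end{equation}
In the language of games, a perfect finite-dimensional quantum strategy
with independent settings forces $\omega_{\LR}\geq K^{-1/2}$, and this
is optimal up to a factor of order $\sqrt{\log K}$.

For comparison, let $K$ be prime and consider the game $a+b=x\cdot y$
with $x,y$ uniform in $\F_K^m$ and $a,b\in\F_K$. A no-signaling
distribution wins it with certainty, whereas unitarity of the Fourier
transform gives $\omega_{\LR}\leq K^{-1}+K^{-m/2}$. Its strength tends
to $\log K$ as $m$ grows. Quantum mechanics therefore allows
asymptotically one half of the no-signaling rate.

\subsection{Tests with Little Entanglement}

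\begin{theorem}
\label{thm:ebits}
Let $N=2^m$ with $m\geq1$, and let $d=N^2$. There is a game with $N$
independent uniform settings and $d$ outcomes per party that is won with
certainty on the maximally entangled state of local dimension $d$, by
measurements for which
\begin{equation}
\omega_{\LHS}\leq\frac3N,\qquad
\omega_{\LR}\leq\Big(\frac2N\Big)^{1/3}+\frac2N.
\label{eq:omega_ebits}
\end{equation}
Hence $S_{\LHS}\geq\frac12\log d-\log3$ and
$S\geq\frac16\log d-\frac43$.
\end{theorem}

The state has $E_F=\log d$, so against LHS models this test is within
$\log3$ bits of the limit in Eq.~\eqref{eq:consumption}. Against general
LR models our lower and upper bounds per ebit differ by a factor of
three.

\subsection{Application to Experiments}

Consider a source of unbalanced Bell states
$\cos\theta|00\rangle+\sin\theta|11\rangle$, the example used in
Ref.~\cite{Zhang}. Let $E$ be the binary entropy of $\cos^2\theta$. By
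Theorem~\ref{thm:sequence}, no choice of joint measurements, tuning, or
valid analysis gives an expected log-$p$-value of more than $E/2$ per
copy asymptotically. Conversely, $n$ copies can be concentrated into
$nE-o(n)$ ebits with probability tending to one~\cite{BBPS}, before any
setting is drawn. Theorem~\ref{thm:ebits} then shows that the optimal
rate per copy is exactly $E/2$ against LHS models and at least $E/6$
against LR models.

The results also bound the entanglement needed to reject LR in one trial
with independent settings. Suppose that the trial is to give a $p$-value
of at most $10^{-5}$ with certainty. Equations~\eqref{eq:game}
and~\eqref{eq:consumption} show that more than $33$ ebits are necessary.
Equation~\eqref{eq:omega_ebits} with $m=51$ shows that $102$ ideal ebits
suffice. The sufficient number obtained in Ref.~\cite{Araujo} from
parallel CHSH games, with some allowance for noise, is about
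$6.8\times10^7$.

Our tests do not need a perfect winning rate. If the experiment wins
with probability $w$, data processing gives
$S\geq-w\log\omega_{\LR}-1$. They do need accurate joint measurements on
large systems, and the systems in Theorem~\ref{thm:outcomes} are far too
large for practical use.

\section{Theory}
\label{sect:theory}

\subsection{Single Trials}
\label{subsect:single_theory}

We use the following case of Corollary~4.2 of Ref.~\cite{Sutter}. Let
$\sigma$ be a state and $F=\{F_z\}$ a POVM, and write $F(\kappa)$ for
the outcome distribution on a state $\kappa$. For each $z$ with
$\tr(\sigma F_z)>0$, define the state
\begin{equation}
\tau_z=\int_{-\infty}^{\infty}\!dt\,\beta_0(t)\,
\frac{\sigma^{(1+it)/2}F_z\,\sigma^{(1-it)/2}}{\tr(\sigma F_z)},
\label{eq:tau}
\end{equation}
where $\beta_0(t)=\frac\pi2(\cosh\pi t+1)^{-1}$ is a probability
density. If the support of $\kappa$ lies in that of $\sigma$, and
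$\tilde\kappa=\sum_z\tr(\kappa F_z)\tau_z$, then every POVM $F'$
satisfies
\begin{equation}
D\big(F'(\kappa)\|F'(\tilde\kappa)\big)
\leq D(\kappa\|\sigma)-D\big(F(\kappa)\|F(\sigma)\big).
\label{eq:recovery}
\end{equation}
The states $\tau_z$ do not depend on $\kappa$.

To prove Eq.~\eqref{eq:half}, combine Bob's setting and outcome into
$z=(y,b)$, and set $F_z=\nu_yB^y_b$. Because the settings are
independent, this one POVM describes his side for every $x$:
\begin{equation}
q(x,a,z)=\mu_x\,q(a|x)\tr(\sigma_{xa}F_z).
\label{eq:q}
\end{equation}
We omit values of $(x,a)$ and of $z$ that have probability zero.

In the first model, Alice samples from $q(a|x)$ and Bob measures
$\sigma$. This is an LHS model with
$p_1(x,a,z)=\mu_xq(a|x)\tr(\sigma F_z)$, and
\begin{equation}
D(q\|p_1)=\sum_{x,a}\mu_xq(a|x)\,D\big(F(\sigma_{xa})\|F(\sigma)\big)=I.
\label{eq:model1}
\end{equation}

In the second model, the hidden variable $\lambda$ is an outcome of $F$,
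drawn with probability $\tr(\sigma F_\lambda)$. Bob measures the state
$\tau_\lambda$ of Eq.~\eqref{eq:tau}, and Alice responds according to
\begin{equation}
p(a|x,\lambda)=\frac{q(a|x)\tr(\sigma_{xa}F_\lambda)}{\tr(\sigma F_\lambda)}.
\label{eq:response}
\end{equation}
These probabilities sum to one because
$\sum_aq(a|x)\sigma_{xa}=\sigma$ for every $x$. Summing over $\lambda$
gives the LHS distribution
\begin{equation}
p_2(x,a,z)=\mu_x\,q(a|x)\tr(\tilde\sigma_{xa}F_z).
\end{equation}
We compare it with Eq.~\eqref{eq:q} and apply Eq.~\eqref{eq:recovery}
with $\kappa=\sigma_{xa}$ and $F'=F$:
\begin{align}
D(q\|p_2)&=\sum_{x,a}\mu_xq(a|x)\,
D\big(F(\sigma_{xa})\|F(\tilde\sigma_{xa})\big)\notag\\
&\leq\chi-I.
\label{eq:model2}
\end{align}
Equations~\eqref{eq:model1} and~\eqref{eq:model2} prove
Eq.~\eqref{eq:half}. Since $q(a|x)\sigma_{xa}\leq\sigma$, we have
$D(\sigma_{xa}\|\sigma)\leq-\log q(a|x)$. Thus $\chi\leq H(a|x)$, and
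Eq.~\eqref{eq:outcomes} follows.

The response in Eq.~\eqref{eq:response} is what Alice's own POVM gives
on her state conditional on Bob's result $\lambda$. Both models are
therefore realized by separable states, and the bound applies even to
entanglement tests with two trusted devices. This is consistent with
Ref.~\cite{Li}, where the measurements use shared randomness or are
chosen after the separable state.

We turn to Eq.~\eqref{eq:consumption}. First let $\rho$ be pure, and
resolve both instruments into individual Kraus operators, so that all
conditional states are pure. After Alice's operation, the reduced states
of Bob that belong to a given $(x,a)$ average to $\sigma_{xa}$. By
concavity of entropy and Eq.~\eqref{eq:chi}, the mean entanglement is
then at most $H(\sigma)-\chi$. Bob's operation preserves Alice's reduced
state on average, so it cannot increase the mean entanglement.

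Now let $\rho=\sum_lw_l\psi_l$ be a decomposition into pure states that
attains $E_F(\rho)$, and let $\chi_l$ be the Holevo information for
$\psi_l$. The final pure states obtained from the $\psi_l$ form
decompositions of the states $\rho'$. Hence
\begin{equation}
\langle E_F(\rho')\rangle\leq E_F(\rho)-\sum_lw_l\chi_l.
\end{equation}
For fixed measurements, $S_{\LHS}$ is convex in $\rho$, because $D$ is
jointly convex and the LHS distributions form a convex set. Therefore
$S_{\LHS}\leq\frac12\sum_lw_l\chi_l$, which completes the proof of
Theorem~\ref{thm:single}.

\subsection{Sequences of Trials}

Let $Q$ be the true distribution of the complete record, and let $S_k$
be the strength of trial $k$ given $W_k$. Define an LR model with
memory, $P$, as follows. In trial $k$ it uses an LR distribution that
attains $S_k$. Between trials it generates data with the same
conditional probabilities as $Q$. After histories of $Q$-probability
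zero, any LR continuation may be used. The chain rule gives
\begin{equation}
D(Q\|P)=\sum_{k=1}^n\langle S_k\rangle_Q.
\end{equation}
In the first case of Theorem~\ref{thm:sequence}, each term is at most
$\frac12\log K$. In the second case we apply Eq.~\eqref{eq:consumption}
to each term. The mean of $E_F$ does not increase between
trials~\cite{BDSW}, so the sum telescopes and is at most
$\frac12E_F(\rho_0)$. In both cases $D(Q\|P)\leq\Gamma$.

Under $P$, a valid $\hat p$ is stochastically at least as large as a
uniform variable. Thus $\langle\hat p^{-u}\rangle_P\leq1/(1-u)$ for
$0<u<1$. Jensen's inequality gives
$\langle\log f\rangle_Q\leq D(Q\|P)+\log\langle f\rangle_P$ for positive
$f$. With $f=\hat p^{-u}$ we obtain
\begin{equation}
u\,\langle-\log\hat p\rangle_Q\leq\Gamma-\log(1-u).
\end{equation}
For $u=(\Gamma+1)/(\Gamma+2)$ we have $\Gamma/u\leq\Gamma+1$ and
$1/u\leq2$, and Eq.~\eqref{eq:sequence} follows. The proof for LHS
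models is the same, except that we need $S_{\LHS}\leq\frac12\log K$ also
when Bob is the party with $K$ outcomes. This holds because the models
of Sec.~\ref{subsect:single_theory} come from separable states, so they
are still LHS models when constructed with the parties exchanged.

\subsection{Tests with Few Outcomes}
\label{subsect:outcomes_theory}

Equation~\eqref{eq:half} suggests how to reach the limit: Bob's result
should reveal half of Alice's outcome, and different settings should
reveal different halves. We let Alice's result be a line over a finite
field and let Bob's result determine its value at the point $y$. The
main task is to prevent an LR model from making the values for different
$y$ collinear. We force them to be almost independent, for every
deterministic strategy of Bob.

Let $h=\lceil\log K\rceil$, so that $3\leq h\leq K/2$. By Bertrand's
postulate there is a prime $N$ with
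\begin{equation}
\sqrt{Kh/8}\leq N\leq\sqrt{Kh/2}.
\label{eq:prime}
\end{equation}
Put $\zeta=e^{2\pi\mathrm{i}/N}$ and $s=2N-1$. In
App.~\ref{sect:operators} we prove the following claim. For every
function $t:\F_N\to\F_N$, there are finite-dimensional unitaries
$U_i,V_i$, $i=1,\ldots,s$, such that
\begin{equation}
U_i^N=V_i^N=\id,\qquad U_iV_i=V_iU_i,
\label{eq:rows}
\end{equation}
and such that for each $y\in\F_N$ the operators $O_{iy}=U_iV_i^y$
satisfy
\begin{equation}
O_{iy}O_{i'y}=O_{i'y}O_{iy},\qquad\prod_{i=1}^sO_{iy}=\zeta^{t(y)}\id.
\label{eq:columns}
\end{equation}

Let $r=\lceil sN\ln N\rceil$. Each party holds $Nr$ registers. Register
$j$ has a label $c(j)\in\F_N$, and every label occurs $r$ times. On
register $j$ we use the operators of the claim for
$t(y)=\delta_{y,c(j)}$. The parties share the maximally entangled state
$|\Phi\rangle$ of all registers, for which
\begin{equation}
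(M\otimes\id)|\Phi\rangle=(\id\otimes M^T)|\Phi\rangle
\label{eq:transpose}
\end{equation}
for every operator $M$.

Alice's setting $x$ consists of an index $i_j\in\{1,\ldots,s\}$ and an
exponent $m_j\in\F_N$ for each register, all uniform and independent.
She measures the commuting unitaries
\begin{equation}
U_x=\bigotimes_j\big(U^{(j)}_{i_j}\big)^{m_j},\qquad
V_x=\bigotimes_j\big(V^{(j)}_{i_j}\big)^{m_j},
\end{equation}
with eigenvalues $\zeta^{a_0}$ and $\zeta^{a_1}$. Fix a partition of
$\F_N$ into $\lceil N/h\rceil$ cells of size at most $h$. Her outcome is
$(C,a_1)$, where $C$ is the cell containing $a_0$. By
Eq.~\eqref{eq:prime}, she has at most $N^2/h+N\leq K$ outcomes.

Bob's setting $y$ is uniform in $\F_N$. He measures the transposes of
all the operators $O^{(j)}_{iy}$, which commute, and reports the
exponents $b_{ji}$ of their eigenvalues $\zeta^{b_{ji}}$. The parties
win if
\begin{gather}
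\sum_{i=1}^sb_{ji}=\delta_{y,c(j)}\quad\text{for all }j,
\label{eq:win1}\\
\sum_jm_j\,b_{ji_j}-a_1y\in C.
\label{eq:win2}
\end{gather}
The first condition holds by Eq.~\eqref{eq:columns}. For the second,
note that $U_xV_x^y=\bigotimes_j(O^{(j)}_{i_jy})^{m_j}$.
Equation~\eqref{eq:transpose} then gives
$a_0+a_1y=\sum_jm_jb_{ji_j}$ with certainty. So the quantum strategy
always wins.

To bound $\omega_{\LR}$ it suffices to consider deterministic
strategies. Let $b^y$ be Bob's answer to $y$. We may assume that it
satisfies Eq.~\eqref{eq:win1}, since any other answer loses. Define
$g(x)\in\F_N^N$ by
\begin{equation}
g_y(x)=\sum_jm_j\,b^y_{ji_j},\qquad y\in\F_N.
\end{equation}
We claim that for every $v\in\F_N^N$,
\begin{equation}
\text{Prob}_x\big(g(x)=v\big)\leq2N^{-N}.
\label{eq:uniform}
\end{equation}
To see this, fix a nonzero $\gamma\in\F_N^N$ and set
$f_j(i)=\sum_y\gamma_yb^y_{ji}$. Then
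$\gamma\cdot g(x)=\sum_jm_jf_j(i_j)$. Averaging first over the $m_j$
gives
\begin{equation}
\big\langle\zeta^{\gamma\cdot g(x)}\big\rangle_x
=\prod_j\text{Prob}_{i}\big(f_j(i)=0\big).
\end{equation}
By Eq.~\eqref{eq:win1}, $\sum_if_j(i)=\gamma_{c(j)}$. This is nonzero
for at least $r$ registers, and for each of them $f_j$ is nonzero at
some $i$. The product therefore lies between $0$ and
$(1-1/s)^r\leq N^{-N}$. Fourier inversion on $\F_N^N$ bounds the
probability in Eq.~\eqref{eq:uniform} by $N^{-N}[1+(N^N-1)N^{-N}]$,
which proves the claim.

For a fixed outcome $a=(C,a_1)$ of Alice, let $T_a(x)$ be the number of
$y$ with $g_y(x)-a_1y\in C$. If $g$ were uniform, $T_a$ would be
binomial, with $\langle2^{T_a}\rangle=(1+|C|/N)^N\leq e^h$. By
Eq.~\eqref{eq:uniform}, the actual expectation is at most $2e^h$.
Alice's best response wins with probability
$\langle\max_aT_a\rangle/N$, and
\begin{align}
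\big\langle\max_aT_a\big\rangle
&\leq\log\sum_a\big\langle2^{T_a}\big\rangle\notag\\
&\leq1+\log K+h\log e\leq2.8\,h.
\end{align}
With Eq.~\eqref{eq:prime} this gives
$\omega_{\LR}\leq2.8\sqrt{8h/K}\leq8\sqrt{h/K}$, which proves
Theorem~\ref{thm:outcomes}.

\subsection{Tests with Little Entanglement}

Now let $N=2^m$. For $u\in\F_N$ put
$\varepsilon(u)=(-1)^{\operatorname{Tr}u}$, where $\operatorname{Tr}$ is
the trace from $\F_N$ to $\F_2$. Every element of $\F_N$ has a unique
square root, and $\varepsilon(u^2)=\varepsilon(u)$. On $\mathbb C^N$
define $X(\alpha)|u\rangle=|u+\alpha\rangle$ and
$Z(\beta)|u\rangle=\varepsilon(\beta u)|u\rangle$. Then
$Z(\beta)X(\alpha)=\varepsilon(\alpha\beta)X(\alpha)Z(\beta)$, and
$X(\alpha)Z(\beta)$ is traceless unless $\alpha=\beta=0$. For settings
$x,y\in\F_N$ define operators on $\mathbb C^N\otimes\mathbb C^N$ by
\begin{align}
U_x(\alpha,\beta)&=[X(\alpha)\otimes X(\alpha x)]\,[Z(\beta x)\otimes Z(\beta)],\notag\\
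V_y(\alpha,\beta)&=[X(\alpha)\otimes Z(\alpha y)]\,[Z(\beta y)\otimes X(\beta)].
\end{align}
In each line the two brackets commute, because the two tensor factors
contribute the same sign. Thus $U_x$ and $V_y$ are representations of
the additive group $\F_N^2$.

Alice measures the $U_x(\alpha,\beta)$ jointly and reports the pair
$(a_0,a_1)$ for which the eigenvalues are
$\varepsilon(\alpha a_0+\beta a_1)$. Bob obtains $(b_0,b_1)$ in the same
way from the $V_y(\alpha,\beta)^T$. Reordering the second tensor factor
gives
\begin{align}
V_y(u,ux)&=\varepsilon(u^2xy)\,U_x(u,uy)\notag\\
&=\varepsilon(u\sqrt{xy})\,U_x(u,uy)
\label{eq:shared}
\end{align}
for all $u\in\F_N$. By Eq.~\eqref{eq:transpose}, the outcomes on the
maximally entangled state always satisfy
\begin{equation}
a_0+a_1y+b_0+b_1x=\sqrt{xy}.
\label{eq:win3}
\end{equation}
We take this as the winning condition.

We first bound $\omega_{\LHS}$. It suffices to consider a fixed answer
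$(a_0,a_1)$ for each $x$ and a single state for Bob. By
Eq.~\eqref{eq:shared}, the projector $\Pi_{xy}$ onto his winning
outcomes satisfies
\begin{equation}
\Pi_{xy}^T=\frac1N\sum_u\varepsilon(ua_0+uya_1)\,U_x(u,uy).
\end{equation}
As $y$ and $u\neq0$ vary, $(u,uy)$ runs once through the pairs with
nonzero first entry. Therefore
\begin{equation}
\frac1N\sum_y\Pi_{xy}^T=\frac{\id}N+P_x-\frac{P'_x}N\leq\frac{\id}N+P_x,
\label{eq:average}
\end{equation}
where
\begin{align}
P_x&=N^{-2}\sum_{\alpha,\beta}\varepsilon(\alpha a_0+\beta a_1)\,U_x(\alpha,\beta),\notag\\
P'_x&=N^{-1}\sum_\beta\varepsilon(\beta a_1)\,U_x(0,\beta)
\end{align}
are projectors, and $\tr P_x=1$. For $x\neq x'$, the product
$U_x(\alpha,\beta)U_{x'}(\alpha',\beta')$ is traceless unless all four
arguments vanish. Hence $\tr(P_xP_{x'})=N^{-2}$. As in steering tests
with mutually unbiased bases~\cite{Marciniak}, we pass to the Gram
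matrix of the $N$ unit vectors defining the $P_x$. Its off-diagonal
entries have modulus $1/N$, so $\|\sum_xP_x\|\leq2$. Averaging
Eq.~\eqref{eq:average} over $x$ gives $\omega_{\LHS}\leq3/N$.

To bound $\omega_{\LR}$, we claim that no deterministic strategy wins on
all nine pairs formed from distinct $x_1,x_2,x_3$ and distinct
$y_1,y_2,y_3$. Put $c_1=x_2+x_3$, $c_2=x_1+x_3$, and $c_3=x_1+x_2$. In
characteristic two,
\begin{gather}
\sum_ic_i=\sum_ic_ix_i=0,\notag\\
\sum_ic_i\sqrt{x_i}=\prod_{i<i'}\big(\sqrt{x_i}+\sqrt{x_{i'}}\big)\neq0.
\end{gather}
Define $c'_j$ in the same way from the $y_j$. Multiply
Eq.~\eqref{eq:win3} for $(x_i,y_j)$ by $c_ic'_j$ and sum. The left-hand
side vanishes, because Alice's answer depends only on $i$ and Bob's only
on $j$. The right-hand side is a product of two nonzero elements. This
contradiction proves the claim.

We finish with the counting argument of Ref.~\cite{KST}. Let $n_y$ be
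the number of $x$ for which the strategy wins on $(x,y)$, and let
$\bar n$ be the mean of the $n_y$. Any three distinct settings of Alice
win together for at most two values of $y$. Thus
\begin{equation}
\sum_yn_y(n_y-1)(n_y-2)\leq2N^3.
\end{equation}
Each summand is at least $\max(n_y-2,0)^3$, so convexity gives
$\bar n\leq2+(2N^2)^{1/3}$. The winning probability is $\bar n/N$, which
proves Eq.~\eqref{eq:omega_ebits}. The bounds on the strengths in
Theorem~\ref{thm:ebits} follow from Eq.~\eqref{eq:game} and
$2/N\leq(2/N)^{1/3}$.

\section{Conclusion}
\label{sect:conclusion}

For two parties with independent settings and finite-dimensional
systems, the statistical strength of a test of LR is at most half the
Holevo information of either party's outcome. Joint measurements,
adaptive tuning, and reuse of entanglement do not overcome the resulting
limits on confidence gain. When only one party's outcomes are restricted
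to $K$ values, the best rate is $\frac12\log K$ up to a term of order
$\log\log K$. When one party's measurements are trusted, the best rate
per ebit is $1/2$.

We have not determined the best rate per ebit against general LR models,
nor the best asymptotic ratio $S/\log K$ when both parties have $K$
outcomes. Theorems~\ref{thm:single} and~\ref{thm:ebits} place both
between $1/6$ and $1/2$. A sharper bound on $\omega_{\LR}$ for the game
in Eq.~\eqref{eq:win3} cannot reach $1/2$ for even $m$. Setting
$a_1=b_1=0$ and squaring turns it into the CHSH game over $\F_N$, which
can then be won locally with probability
$\Omega(N^{-1/2})$~\cite{Bavarian}. The corresponding limits for three
or more parties are also open.

\appendix*
\section{}

\subsection{Operators with Prescribed Products}
\label{sect:operators}

Let $N$ be prime, $s=2N-1$, and $t:\F_N\to\F_N$ arbitrary. We construct
unitaries satisfying Eqs.~\eqref{eq:rows} and~\eqref{eq:columns}. We
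first realize the relations in a finite group, with central elements in
place of the phases, and then choose a representation.

Consider the commutative graded algebra
\begin{equation}
\Lambda=\F_N[\theta_1,\ldots,\theta_s]/(\theta_1^2,\ldots,\theta_s^2).
\end{equation}
The square-free monomials form a basis. Let $e_k$ be the sum of those of
degree $k$. Then $e_je_k=\binom{j+k}{j}e_{j+k}$ and $e_1^k=k!\,e_k$. Let
$J$ be the ideal generated by $e_1$ and the monomials of degree $N+1$.
The quotient $R=\Lambda/J$ is graded, with components $R_0,\ldots,R_N$.
In $R$ we have $e_k=0$ for $k>N$. We also have $e_k=0$ for $0<k<N$,
because $k!$ is then invertible.

We claim that $e_N\neq0$ in $R$. Otherwise $e_N=e_1f$ for some
$f\in\Lambda$. Multiplying by $e_1^{N-1}$ would give, in $\Lambda$,
\begin{equation}
(N-1)!\binom{2N-1}{N-1}e_{2N-1}=e_1^Nf=N!\,e_Nf=0.
\end{equation}
But $e_{2N-1}=\theta_1\cdots\theta_s\neq0$, and the coefficient on the
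left is $(N+1)\cdots(2N-1)$, which is not divisible by $N$. This proves
the claim.

Let $T=\F_N\langle\xi,\eta\rangle$ be the algebra of polynomials in two
noncommuting variables, and let $T_k$ be its component of degree $k$.
Inside $R\otimes T$ consider the finite subalgebra
$\bigoplus_{k=0}^NR_k\otimes T_k$. Its elements with no degree-zero
component are nilpotent, so its elements with degree-zero component $1$
form a finite group $\mathcal G$. The set
\begin{equation}
\mathcal Z=\{1+w:\ w\in R_N\otimes T_N\}
\end{equation}
is a central subgroup, since $w$ annihilates every element of positive
degree from both sides. For the same reason $(1+w)(1+w')=1+w+w'$ in
$\mathcal Z$.

Set $u_i=1+\theta_i\otimes\xi$ and $v_i=1+\theta_i\otimes\eta$. Since
$\theta_i^2=0$, these two elements commute, and
\begin{equation}
u_i^\alpha v_i^\beta=1+\theta_i\otimes(\alpha\xi+\beta\eta).
\end{equation}
In particular $u_i^N=v_i^N=1$. Write $L_y=\xi+y\eta$. For fixed $y$, the
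elements $u_iv_i^y=1+\theta_i\otimes L_y$ lie in the commutative algebra
$R\otimes\F_N[L_y]$. They therefore commute, and
\begin{equation}
\prod_{i=1}^su_iv_i^y=\sum_{k=0}^se_k\otimes L_y^k
=1+e_N\otimes L_y^N\in\mathcal Z.
\label{eq:central}
\end{equation}

For $k=0,\ldots,N-1$, the coefficient of the word $\xi^{N-k}\eta^k$ in
$L_y^N$ is $y^k$. These coefficients form an invertible Vandermonde
matrix, so the $N$ elements $L_y^N$ are linearly independent. Since
$e_N\neq0$, there is a linear functional
$\varphi:R_N\otimes T_N\to\F_N$ with
\begin{equation}
\varphi(e_N\otimes L_y^N)=t(y)\quad\text{for all }y\in\F_N.
\end{equation}
The map $1+w\mapsto\zeta^{\varphi(w)}$ is a character of $\mathcal Z$.
In the complex regular representation of $\mathcal G$, the subspace on
which $\mathcal Z$ acts by this character has dimension
$|\mathcal G|/|\mathcal Z|$. It is invariant under $\mathcal G$ because
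$\mathcal Z$ is central. Let $U_i$ and $V_i$ be the unitaries by which
$u_i$ and $v_i$ act on it. They inherit the order and commutation
relations above, and Eq.~\eqref{eq:central} becomes the product relation
in Eq.~\eqref{eq:columns}.

\subsection{Effects of Correlated Settings}
\label{sect:correlated}

Exact independence is not essential for the upper bound. Suppose that
the settings have a joint distribution $\mu_x\nu(y|x)$ in both $q$ and
the models, and that $\nu(y|x)\leq2^\Delta\nu_y$ for all $x$ and $y$,
where $\nu_y$ is Bob's marginal. We claim that
\begin{equation}
S\leq S_{\LHS}\leq\tfrac12(\chi+\Delta).
\label{eq:correlated}
\end{equation}
Use the two models of Sec.~\ref{subsect:single_theory}, built from
$F_z=\nu_yB^y_b$ as before. Given $x$, Bob's side is now described by
the POVM $F^x_z=\nu(y|x)B^y_b$. The first model still has divergence
$I$, which is given by Eq.~\eqref{eq:model1} with $F^x$ in place of $F$.
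The state $\tau_z$ in Eq.~\eqref{eq:tau} is unchanged when $F_z$ is
multiplied by a positive number, so it is the same for $F$ and $F^x$.
Moreover,
\begin{equation}
\tilde\sigma_{xa}\geq2^{-\Delta}\sum_z\tr(\sigma_{xa}F^x_z)\,\tau_z.
\end{equation}
Applying Eq.~\eqref{eq:recovery} with $F^x$ as both POVMs shows that the
second model has divergence at most $\chi-I+\Delta$. The smaller of the
two divergences is at most their mean, which gives
Eq.~\eqref{eq:correlated}.

\end{document}
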